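# Bayes Errors at the Apex of a Cone: A Short Proof by Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

The usual formulas for generalization and training errors break down at a singular point of a statistical model. Amari, Park and Ozeki derived replacements for a Gaussian cone model whose true parameter is the apex. This paper gives a short proof of their theorem on the Bayesian predictive distribution, for both the uniform and the Jeffreys prior. Evaluating the predictive density at a training point counts that point twice, which only changes the variance of one Gaussian vector. Both errors therefore have exact expressions at every sample size, and no Edgeworth expansion is needed. The same tools give the formulas for a perceptron with one hidden unit of known gain, under smoothness, moment and nondegeneracy conditions that hold for tanh or erf units with Gaussian inputs.

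## 1 Introduction

When the output weight of a hidden unit vanishes, its input weights have no effect on the network. The model then looks like a cone near its apex, and the number of parameters no longer determines the gap between the generalization error and the training error.

Hartigan [3] and Fukumizu [4] studied the maximum likelihood estimator (mle) at such points through Gaussian random fields. Amari, Park and Ozeki [1] computed both errors for a cone model and a simple multilayer perceptron (MLP), and treated the subject at greater length in [2]. Their central result, Theorem 2 of [1], concerns the Bayesian predictive distribution. Their argument writes the predictive density as a ratio of two integrals and then develops the ratio in an Edgeworth expansion. Watanabe and Amari [5] considered true parameters close to the singularity.

Watanabe [6, 7] obtained general error formulas by resolution of singularities, for analytic models with compact parameter sets and proper priors. We borrow two devices from that work. One is the pairing of a radial integration by parts with a Gaussian one [6]. The other, needed only for the MLP, is Taylor's formula in the weight of one observation [7], which Kariya [8] has studied further. George, Liang and Xu [9, Lemmas 2 and 3] expressed the generalization error in Gaussian location models through expected log marginals and related it to Stein's identity [10]. This is the closest precedent for the generalization half of our proof. It does not treat the training error.

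The present paper removes the expansion of the predictive density from the proof of Theorem 2. Adding a fresh standard Gaussian observation to a sum of $T$ others gives variance $T+1$. Adding one of the same $T$ observations again gives variance $T+3$. The gap between the two errors comes entirely from this change of scale, an argument we have not seen elsewhere. The whole proof, including integrability and the remainder, consists of the three steps of Section 5.

We also prove the other three theorems of [1], and keep their numbering. For the MLP, [1] states no regularity conditions, and we use conditions (A) and (B) of Section 6. The displays in Theorems 2–4 were not legible in our copy of [1], so we have reconstructed them in terms of the functions $Y$, $A$, $P_d$ and $S_d$ defined there. No result of [1]–[9] is assumed in the proofs.

## 2 Two simple singular models

Let $S^d\subset\mathbb R^{d+1}$, $d\ge1$, be the unit sphere with its uniform probability measure $d\omega$. Both models have parameters $(\xi,\omega)\in\mathbb R\times S^d$. In the cone model, an observation $x\in\mathbb R^{d+2}$ has the law

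$$x\sim N(\xi a(\omega),I),\qquad a(\omega)=\frac{(1,c\omega)}{\sqrt{1+c^2}},\tag{1}$$

where $c\ne0$ is fixed. In the MLP, an input $x\in\mathbb R^{d+1}$ produces the output

$$y\sim N(\xi\psi(x,\omega),1),\qquad \psi(x,\omega)=\varphi(\beta\,\omega\cdot x)/\beta,\tag{2}$$

where $\varphi$ is the activation function and the gain $\beta>0$ is known. As in [1], the true parameter is always the singular point $\xi=0$.

We treat the two improper priors of [1] together by writing

$$\pi(d\xi,d\omega)=|\xi|^{k-1}\,d\xi\,d\omega,\qquad k\ge1.\tag{3}$$

The uniform prior has $k=1$, and the Jeffreys prior has $k=d+1$.

## 3 Generalization error and training error

Let $D=\{x_1,\dots,x_T\}$ be an independent sample from the true density $p_0$, and let $x$ be a further independent observation. For a density $\hat p$ estimated from $D$, put

$$E_{\rm gen}=E\left[\log\frac{p_0(x)}{\hat p(x)}\right],\qquad E_{\rm train}=E\left[\frac1T\sum_{t=1}^T\log\frac{p_0(x_t)}{\hat p(x_t)}\right].\tag{4}$$

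The mle takes $\hat p$ to be the model density of largest likelihood. The Bayesian predictive density $p(x|D)$ is the posterior average of the model densities. For the MLP, the observations are pairs $(x_t,y_t)$, and the densities are conditional on the input.

## 4 Gaussian random field and mle in the cone model

The argument of this section is that of [1, 3], and is included for completeness. The vector $\tilde x=T^{-1/2}\sum_t x_t$ is standard Gaussian. Put $Y(\omega)=a(\omega)\cdot\tilde x$ and $r=\sqrt T\,\xi$. The log likelihood ratio against $p_0$ is

$$rY(\omega)-r^2/2.\tag{5}$$

It is largest when $\hat\omega$ maximizes $Y^2$ and $\hat r=Y(\hat\omega)$, and its maximum is $\hat r^2/2$. The Kullback–Leibler divergence from $p_0$ to the fitted density is $\hat r^2/2T$. This proves the first theorem.

**Theorem 1.** *In the cone model with true parameter $\xi=0$, the errors of the mle are*

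$$E_{\rm gen}=-E_{\rm train}=\frac1{2T}E\Big[\sup_\omega Y(\omega)^2\Big].\tag{6}$$

Write $\tilde x=(z_0,z')$ with $z'\in\mathbb R^{d+1}$. The supremum equals $(|z_0|+|c|\,|z'|)^2/(1+c^2)$, and the numerator has mean $c^2d+O(\sqrt d)$.

**Corollary 1.** *For fixed $c\neq0$ and $d\to\infty$, the value in (6) is $\dfrac{c^2d}{2T(1+c^2)}\big(1+O(d^{-1/2})\big)$.*

## 5 Bayesian predictive distribution in the cone model

We now prove the main theorem.

**Step 1: two integrations by parts.** In this step $a:S^d\to\mathbb R^m$ may be any continuous map without zeros, so that the result also applies to the MLP. Write $u=ra(\omega)$ and define

$$P(z)=\frac1{\sqrt{2\pi}}\iint e^{u\cdot z-|u|^2/2}\,|r|^{k-1}\,dr\,d\omega,\qquad F=\log P.\tag{7}$$

Let $\langle\cdot\rangle$ denote the average under the normalized integrand. Since $\min|a|>0$, we may differentiate under the integral. Thus $\nabla F=\langle u\rangle$, and the Hessian $\nabla^2F$ is the covariance matrix of $u$.

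The $r$-derivative of $r|r|^{k-1}e^{u\cdot z-|u|^2/2}$ is the integrand of (7) multiplied by $k+u\cdot z-|u|^2$. Its integral vanishes, so

$$\langle|u|^2\rangle=k+z\cdot\nabla F(z).\tag{8}$$

Using $z\cdot u\le(|z|^2+|u|^2)/2$ on the right, we get

$$\langle|u|^2\rangle\le 2k+|z|^2.\tag{9}$$

Hence $F$ and its first two derivatives grow at most polynomially. This justifies all the Gaussian expectations and differentiations in this section.

Let $Z\sim N(0,I)$. Gaussian integration by parts gives $E[Z\cdot\nabla F(Z)]=E[\Delta F(Z)]$. By (8), $\Delta F=k+z\cdot\nabla F-|\nabla F|^2$. Therefore

$$E\,|\nabla F(Z)|^2=k.\tag{10}$$

**Step 2: the predictive density.** Return to the cone (1), where $|a|=1$. Completing the square in (7) gives

$$P(\tilde x)=\int I_{k-1}(Y(\omega))\,e^{Y(\omega)^2/2}\,d\omega,\qquad I_j(v)=\frac1{\sqrt{2\pi}}\int|w+v|^je^{-w^2/2}\,dw.\tag{11}$$

So $P$ is the function $P_d$ of [1] for the Jeffreys prior. For the uniform prior, $I_d$ is replaced by $I_0=1$.

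Any $n$ observations with sum $s$ have likelihood ratio $\exp(\xi a(\omega)\cdot s-n\xi^2/2)$. By the substitution $r=\sqrt n\,\xi$, its integral against (3) is $\sqrt{2\pi}\,n^{-k/2}P(s/\sqrt n)$. Take $s=x_1+\dots+x_T$. Dividing the integral for $(D,x)$ by the integral for $D$ gives, for every $x$,

$$\log\frac{p_0(x)}{p(x|D)}=\frac k2\log\Big(1+\frac1T\Big)+F\Big(\frac{s}{\sqrt T}\Big)-F\Big(\frac{s+x}{\sqrt{T+1}}\Big).\tag{12}$$

This is the ratio formula from which [1] starts, and from which it reads off the value of $E_{\rm gen}$.

**Step 3: counting one observation twice.** Put $H(\sigma)=E\,F(\sigma Z)$. The middle term of (12) has mean $H(1)$.

If $x$ is a fresh observation, then $s+x\sim N(0,(T+1)I)$, and the last two terms of (12) cancel in expectation. If $x=x_t$, then

$$s+x=2x_t+\sum_{i\ne t}x_i\sim N(0,(T+3)I).$$

Consequently,

$$E_{\rm gen}=\frac k2\log\Big(1+\frac1T\Big),\qquad E_{\rm gen}-E_{\rm train}=H\left(\sqrt{\frac{T+3}{T+1}}\right)-H(1).\tag{13}$$

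The square root lies in $[1,\sqrt2]$ and equals $1+1/T+O(T^{-2})$. We have $H'(1)=E[Z\cdot\nabla F(Z)]$, and (9) gives $0\le H''\le E[|Z|^2(2k+2|Z|^2)]$ on that interval. So the gap in (13) is $H'(1)/T+O(T^{-2})$. Together with (10), this proves the theorem.

**Theorem 2.** *In the cone model with true parameter $\xi=0$ and prior (3), the errors of the predictive distribution are given exactly by (13) for every $T\ge1$. As $T\to\infty$,*

$$E_{\rm gen}=\frac1{2T}E\big[\,|\nabla\log P(\tilde x)|^2\big]+O(T^{-2})=\frac k{2T}+O(T^{-2}),\tag{14}$$

$$E_{\rm train}=E_{\rm gen}-\frac1TE\big[\tilde x\cdot\nabla\log P(\tilde x)\big]+O(T^{-2}).\tag{15}$$

*In particular, the leading term of $E_{\rm gen}$ is $(d+1)/2T$ for the Jeffreys prior and $1/2T$ for the uniform prior.*

It is observed in [1] that the symmetry $E_{\rm train}\approx-E_{\rm gen}$ of regular models is lost. By the theorem, this symmetry requires $H'(1)=k$.

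For the uniform prior, $\tilde x\cdot\nabla F(\tilde x)$ is the average of $Y^2$ with weights $e^{Y^2/2}d\omega$. The weights increase with $Y^2$, which is almost surely nonconstant. Hence $H'(1)>E\int Y^2d\omega=1$, and the symmetry fails for every $c\neq0$.

For the Jeffreys prior, consider the limiting case $c=0$, where $u$ lies on the first axis. There (10) and the Cauchy–Schwarz inequality give $H'(1)\le\sqrt k<k$. By (9) and dominated convergence, $H'(1)$ is continuous in $c$, so the symmetry fails at least for all small $c$.

## 6 Gaussian random field of the perceptron

Once its inputs are fixed, the MLP is a cone in $\mathbb R^T$, and Step 1 applies to it. What remains is to control the randomness of the inputs. We assume the following.

**(A)** The function $\varphi$ has a bounded continuous derivative, and the input has finite moments of all orders.

**(B)** For some $n\geq1$ and $\varepsilon>0$, the variable $b=\min_\omega\sum_{t=1}^n\psi(x_t,\omega)^2$ satisfies $E\,b^{-\varepsilon}<\infty$.

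Some nondegeneracy is necessary. For example, if $\varphi(0)=0$ and the input has an atom at $0$, the posterior is improper with positive probability for every $T$.

Both conditions hold for standard Gaussian inputs and $\varphi=\tanh$ or $\operatorname{erf}$. Indeed, in this case $|\psi|\ge\kappa\min(|\omega\cdot x|,1)$ for some $\kappa>0$. Take $n=d+1$, and let $X$ be the matrix with rows $x_1,\dots,x_n$. Then

$$b\ge\frac{\kappa^2\min_\omega|X\omega|^2}{(1+\|X\|)^2}\ge\frac{\kappa^2(\det X)^2}{(1+\|X\|)^{2n}}.$$

By Gram–Schmidt, $(\det X)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_n$ variables, so its moment of order $-1/4$ is finite. The Cauchy–Schwarz inequality gives (B) with $\varepsilon=1/8$.

**The fields.** Write $\psi_t(\omega)=\psi(x_t,\omega)$ and define

$$\begin{aligned}Y(\omega)&=\frac1{\sqrt T}\sum_ty_t\psi_t(\omega),& A_T(\omega,\omega')&=\frac1T\sum_t\psi_t(\omega)\psi_t(\omega'),\\ A(\omega,\omega')&=E[\psi_1(\omega)\psi_1(\omega')],& C_T(\omega,\omega')&=\frac1T\sum_t(y_t^2-1)\psi_t(\omega)\psi_t(\omega').\end{aligned}\tag{16}$$

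Given the inputs, $Y$ is a Gaussian field with covariance $A_T$. We abbreviate $A(\omega,\omega)$ to $A(\omega)$, and likewise for $A_T$.

In this section, $R=O(T^{-\alpha})$ means that $\limsup_T\|T^\alpha R\|_{L^p}<\infty$ for every finite $p$. For a field, it refers to the supremum of the absolute value. Such bounds multiply, by Hölder's inequality, and they pass to expectations. We claim that

$$Y=O(1),\qquad A_T-A=O(T^{-1/2}),\qquad C_T=O(T^{-1/2}),\qquad 1/A_T(\omega)=O(1).\tag{17}$$

For the first three bounds we use two standard inequalities.

- Sobolev's inequality [11]: on a cube $Q$ of dimension less than $p$, a $C^1$ function satisfies $\sup_Q|W|^p\le C_{p,Q}\int_Q(|W|^p+|\nabla W|^p)$.
- The Marcinkiewicz–Zygmund inequality [12]: centered i.i.d. variables satisfy $\|T^{-1/2}\sum_t\eta_t\|_{L^p}\le C_p\|\eta_1\|_{L^p}$ for $p\ge2$.

Let $\omega,\omega'$ range over $[-1,1]^{d+1}$, and let $W$ be $Y$, $\sqrt T(A_T-A)$ or $\sqrt T\,C_T$. By (A), the second inequality bounds $E|W|^p+E|\nabla W|^p$ uniformly on the cube and in $T$. The first then bounds $E\sup|W|^p$.

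For the last bound, take $N=\lfloor T/n\rfloor$ disjoint blocks of $n$ inputs. They give independent copies $b_1,\dots,b_N$ of $b$. The arithmetic–geometric mean inequality gives $\min_\omega A_T(\omega)\ge(b_1\cdots b_N)^{1/N}/2n$. Once $N\ge p/\varepsilon$, Jensen's inequality yields

$$E\big(\min_\omega A_T(\omega)\big)^{-p}\le(2n)^p\big(E\,b^{-p/N}\big)^N\le(2n)^p\big(E\,b^{-\varepsilon}\big)^{p/\varepsilon}.$$

This proves (17). Note also that $A(\omega)\ge E\,b/n>0$.

**The mle.** With $r=\sqrt T\,\xi$, the log likelihood ratio is

$$rY(\omega)-r^2A_T(\omega)/2.\tag{18}$$

Thus $\hat r=Y(\hat\omega)/A_T(\hat\omega)$, where $\hat\omega$ attains $M=\sup Y^2/A_T$. The training error is $-E[M]/2T$, and the generalization error is

$$\frac1{2T}E[\hat r^2A(\hat\omega)]=\frac1{2T}E\left[M\frac{A(\hat\omega)}{A_T(\hat\omega)}\right].$$

Since $A(\omega)/A_T(\omega)=1+O(T^{-1/2})$ by (17), we obtain the next theorem.

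**Theorem 3.** *In the MLP (2) with true parameter $\xi=0$, assume (A) and (B). Then $\hat\omega$ attains the supremum of $Y^2/A$ to within $O(T^{-1/2})$, and both $E_{\rm gen}$ and $-E_{\rm train}$ of the mle equal*

$$\frac1{2T}E\left[\sup_\omega\frac{Y(\omega)^2}{A(\omega)}\right]+O(T^{-3/2}).\tag{19}$$

**The predictive distribution.** In Step 1, take $a(\omega)=T^{-1/2}(\psi_t(\omega))_{t\le T}$ and $z=(y_t)_{t\le T}$. For $T\ge n$, this map $a$ almost surely has no zeros. The exponent in (7) is then (18), so $\langle\cdot\rangle$ is the posterior average. Let $(r',\omega')$ be a second independent draw from the posterior. Applying (10) conditionally on the inputs gives the exact identity

$$E\big\langle rr'A_T(\omega,\omega')\big\rangle=k.\tag{20}$$

Step 1 also bounds the posterior moments. Consider any density proportional to $|r|^{k-1}e^{rW(\omega)-r^2B(\omega)/2}$, with $W$ and $B>0$ continuous. Fix $\omega$, and apply (9) with $m=1$, $a=\sqrt B$, $z=W/\sqrt B$, and $k+2j$ in place of $k$. The conditional moments satisfy

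$$\langle r^{2j+2}\mid\omega\rangle\le\Big(\frac{2k+4j}B+\frac{W^2}{B^2}\Big)\langle r^{2j}\mid\omega\rangle,\qquad j=0,1,\dots.\tag{21}$$

So every moment of $|r|$ is bounded by a polynomial in $\sup|W|$ and $\sup1/B$.

Now let $(x,y)$ be either a fresh pair or a training pair. Put $g=r\psi(x,\omega)$ and $\ell=yg/\sqrt T-g^2/2T$, so that $p(y|x,D)/p_0(y)=\langle e^\ell\rangle$. For $0\le\tau\le1$, tilting the posterior by $e^{\tau\ell}$ gives a density of the above form, with

$$W=Y+\tau y\psi(x,\cdot)/\sqrt T,\qquad B=A_T+\tau\psi(x,\cdot)^2/T\ge A_T.$$

The third derivative of $\tau\mapsto\log\langle e^{\tau\ell}\rangle$ is the third central moment of $\ell$ under this density. By (17) and (21), it is $O(T^{-3/2})$ uniformly in $\tau$. Writing $\operatorname{Var}$ for the posterior variance, we obtain from Taylor's formula

$$\begin{aligned}-\log\langle e^\ell\rangle&=-\langle\ell\rangle-\tfrac12\operatorname{Var}\ell+O(T^{-3/2})\\&=\frac{\langle g\rangle^2}{2T}-\frac{y\langle g\rangle}{\sqrt T}-\frac{(y^2-1)\operatorname{Var}g}{2T}+O(T^{-3/2}).\end{aligned}\tag{22}$$

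For a fresh pair, the second and third terms have mean zero. For the training pairs, the remainders are identically distributed, and the average of $(y^2-1)\operatorname{Var}g$ is

$$\big\langle r^2C_T(\omega,\omega)-rr'C_T(\omega,\omega')\big\rangle=O(T^{-1/2}).$$

Hence, up to $O(T^{-3/2})$,

$$E_{\rm gen}=\frac{E\langle rr'A(\omega,\omega')\rangle}{2T},\qquad E_{\rm train}=\frac{E\langle rr'A_T(\omega,\omega')\rangle}{2T}-\frac{E\langle rY(\omega)\rangle}T.\tag{23}$$

By (17), (20) and (21), both fractions containing $rr'$ equal $k/2T+O(T^{-3/2})$.

It remains to put (23) in the notation of [1], where the posterior weights use $A$ in place of $A_T$. Take $W=Y$ and $B=A_T-\tau\delta$, where $\delta(\omega)=A_T(\omega)-A(\omega)$ and $0\le\tau\le1$. Let $h$ be $rY(\omega)$ or $rr'A(\omega,\omega')$. The $\tau$-derivative of the average of $h$ is half its covariance with $r^2\delta(\omega)+r'^2\delta(\omega')$. Since $B\ge\min(A_T,A)$, this is uniformly $O(T^{-1/2})$ by (17) and (21). The replacement therefore changes (23) by $O(T^{-3/2})$.

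After the replacement, integration over $r$ produces the weight

$$S(\omega)=\frac1{\sqrt{2\pi}}\int|r|^{k-1}e^{rY-r^2A/2}\,dr=A^{-k/2}\,I_{k-1}\Big(\frac Y{\sqrt A}\Big)\,e^{Y^2/2A},\tag{24}$$

with $Y$ and $A$ evaluated at $\omega$. For $k=d+1$ this is $S_d(D,\omega)$ of [1]. An extra factor $r$ in the integral produces $\nabla S=\partial S/\partial Y$. We have proved the following.

**Theorem 4.** *In the MLP (2) with true parameter $\xi=0$ and prior (3), assume (A) and (B). Then the errors of the predictive distribution satisfy*

$$E_{\rm gen}=\frac1{2T}E\left[\frac{\iint\nabla S(\omega)\nabla S(\omega')A(\omega,\omega')\,d\omega\,d\omega'}{\big(\int S(\omega)\,d\omega\big)^2}\right]+O(T^{-3/2})=\frac k{2T}+O(T^{-3/2}),\tag{25}$$

$$E_{\rm train}=E_{\rm gen}-\frac1TE\left[\frac{\int\nabla S(\omega)Y(\omega)\,d\omega}{\int S(\omega)\,d\omega}\right]+O(T^{-3/2}).\tag{26}$$

*Here $k=d+1$ for the Jeffreys prior of [1], and $k=1$ for the uniform prior.*

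## 7 Conclusions and discussions

At the apex of the cone model, the Bayes errors follow from two integrations by parts, a change of variable, and the variance of a sum with one repeated term. The only function that is approximated is the deterministic function $H$ of one real variable. The argument uses no expansion of the predictive density, no limit theorem for random fields and no resolution of singularities. It also strengthens the asymptotic theorem of [1] to the exact formulas (13).

The MLP has no sufficient statistic of fixed dimension, and there we keep one Taylor formula, (22), which is the logarithmic counterpart of the expansion in [1]. Under (A) and (B), the cone identities (9) and (10) control its remainder and evaluate its leading term. Both arguments rely on the homogeneity of the prior in $\xi$ and on the true parameter being the apex.
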